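\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Zeroth-order Optimization with Many Functional Constraints:
Minimax Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex programs whose objective and constraints can only be sampled, one function
at a time, appear to become expensive as the number of constraints grows. For $m$
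constraints in $\R^n$, Nguyen and Balasubramanian reach accuracy $\epsilon$ with
$\cO((m+1)n/\epsilon^2)$ noisy evaluations. We replace the factor $m+1$ by a power
of $\log(1/\epsilon)$. With the same two-point feedback, the same Euclidean measure
of constraint violation and the same aggregate Lipschitz and noise constants,
$\widetilde{\cO}(n/\epsilon^2)$ evaluations suffice for every $m$. Neither
smoothness nor Lagrange multipliers are needed. More generally, for violation
measured in any $\ell_p$ norm, $1\le p<\infty$, we determine the minimax oracle
complexity as a function of $n$, $m$ and $\epsilon$, up to powers of
$\log(1/\epsilon)$. The rate $\widetilde{\cO}(n/\epsilon^2)$ holds uniformly in $m$
exactly when $p\le2$, and at $p=2$ it cannot hold without a logarithm.
\end{abstract}

\section{Introduction}

We study how many noisy function evaluations are needed to solve
\begin{equation}\label{eq:problem}
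\min_{x\in X} f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\quad i\in\{1,\dots,m\}.
\end{equation}
Here $X\subset\R^n$ is a known compact convex set of diameter at most $D$, and the
functions $f_i(x)=\E[F_i(x,\xi_i)]$ are convex and unknown. A query reveals sampled
values of a single function.

\citet[Theorem 3.1]{NB} gave a non-asymptotic guarantee for this problem. Their
method makes the expected optimality gap and the expected Euclidean norm of the
violations at most $\epsilon$. If we display the Lipschitz and noise constants,
their oracle complexity reads
\begin{equation}\label{eq:old}
\cO\Big((m+1)\,\frac{nM^2D^2+\sigma^2}{\epsilon^2}\Big).
\end{equation}
The quantity $M^2$ bounds the sum of the squared Lipschitz constants, and $\sigma^2$
bounds the sum of the squared noise levels. The hidden factor depends on smoothness
constants and on an optimal Lagrange multiplier. They leave lower bounds as an open
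direction.

One might expect that each constraint must at least be inspected, so that the cost
grows with $m$. We show that it need not grow. Two examples illustrate the setting.

\subsection{Motivating application I: Many simulated scenarios}
A design may have to meet a specification under each of $m$ operating scenarios,
while one simulation run covers one scenario. Dividing the constraints by $\sqrt m$
turns the Euclidean violation into the root-mean-square violation, and keeps $M$ and
$\sigma$ fixed as $m$ grows. The question is whether a longer list of scenarios
requires more simulation.

\subsection{Motivating application II: Learning with many groups}
A model may have to keep its risk below a threshold on each of $m$ groups, while one
evaluation uses data from one group. The $\ell_p$ norm of the excess risks
interpolates between average-case and worst-case requirements. Our results quantify
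the cost of increasing $p$.

\subsection{Related works}
Without functional constraints, two-point feedback has optimal complexity of order
$nM^2D^2/\epsilon^2$ \citep{DJWW,Shamir}. The bound \eqref{eq:old} combines Gaussian
smoothing \citep{NS} with the constraint extrapolation method of \citet{BDL}.

The closest later work is by \citet{AGD}. Under Slater's condition, they control the
\emph{maximum} violation with $\widetilde{\cO}(n/\epsilon^2)$ calls and few
sequential rounds, also for nonsmooth functions. Each of their calls returns all
$m+1$ values, so the count of scalar evaluations retains the factor $m+1$. They also
prove that the maximum violation requires $\Omega(m/\epsilon^2)$ scalar calls at
unit noise per constraint. \citet{Loginov} treat highly smooth constraints, given a
bound on the multipliers. In group distributionally robust optimization, the sample
complexity is likewise linear in the number of groups up to a logarithm
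\citep{Soma,Zhang}.

Random sampling of constraints is well established when a sampled constraint is
revealed exactly. Examples are the cutting-plane method of \citet{CD} and the
mean-square feasibility guarantees of \citet{Fercoq}. In our setting, even deciding
whether one sampled constraint is violated by $\epsilon$ costs order $\epsilon^{-2}$
queries.

\subsection{Methodology and Main Contributions}
We use a cutting-plane method that switches between constraint and objective cuts,
in the manner of \citet{Polyak}. It draws on four further ideas from earlier work.
Searching many items coarsely and few items accurately is Levin's work investment
strategy \citep{Levin,BRY}. \citet{MOSZ} observed that a noisy cut needs high
accuracy only in the direction of the optimum. Weighted centroids were used to limit
movement through nested convex sets by \citet{BKLLS}. Reference points at
geometrically spaced distances were used to maintain function values by
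\citet{CJJS}. We couple the movement of the centroids to the accuracy levels of the
search, so that each level is paid for only as often as the lower bound requires.
This gives the following results.
\begin{itemize}
\item For the Euclidean violation, Theorem~\ref{thm:upper} improves \eqref{eq:old} to
\begin{equation}\label{eq:new}
\widetilde{\cO}\Big(\frac{nM^2D^2+\min\{m,\;n,\;M^2D^2/\epsilon^2\}\,\sigma^2}
{\epsilon^2}\Big).
\end{equation}
The hidden factor is $\cO(\log^5(2MD/\epsilon))$ and involves neither $m$ nor $n$.
\item Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax complexity
for every $\ell_p$ violation, $1\le p<\infty$, up to the same logarithmic factor.
The rate changes form at $p=2$ and at $p=4$.
\item Proposition~\ref{prop:log} shows that, for $p=2$, no bound of order
$n/\epsilon^2$ without logarithms holds uniformly in $m$.
\end{itemize}

\section{Preliminaries and Methodology}\label{sec:prelim}

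\textbf{Notations:} We write $[m]=\{1,\dots,m\}$ and $f=(f_1,\dots,f_m)$. The
positive part $[\cdot]_+$ acts coordinatewise, and $\|\cdot\|$ is the Euclidean
norm. We fix $p\in[1,\infty)$. The constants $c,C>0$ are absolute, and $c_p,C_p>0$
depend only on $p$. They may change from line to line.

\begin{assumption}\label{as:oracle}
A query consists of an index $i\in\{0,\dots,m\}$ and two points $x,x'\in\R^n$. The
oracle draws $\xi_i$ independently of the past and returns $F_i(x,\xi_i)$ and
$F_i(x',\xi_i)$. For $i\in[m]$ and $x\in X$, the variance of $F_i(x,\xi_i)$ is at
most $\sigma_i^2$.
\end{assumption}

\begin{assumption}\label{as:lip}
Problem \eqref{eq:problem} is feasible. For $i=0,\dots,m$, the function $f_i$ is
convex on $\R^n$, and $F_i(\cdot,\xi_i)$ is $\Lambda_i(\xi_i)$-Lipschitz, where
$\E\Lambda_i^2\le M_i^2$ and $M_i>0$.
\end{assumption}

The bounds $M_i$ and $\sigma_i$ are known. Fix an optimal solution $x^*$, and
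numbers $M$ and $\sigma$ with
\begin{equation}\label{eq:class}
M\ge\max\{M_0,\|(M_i)_{i\in[m]}\|_p\},\qquad
\sigma\ge\max\{MD,\|(\sigma_i)_{i\in[m]}\|_p\}.
\end{equation}
Raising $\sigma$ to $MD$ does not change the order of \eqref{eq:old} or
\eqref{eq:new}. For $0<\epsilon\le MD$, set
\[
K=MD/\epsilon,\qquad S=\sigma/\epsilon,\qquad\text{so that }S\ge K\ge1.
\]

\textbf{Normalization.} Translating and rescaling $x$, and dividing all functions by
$MD$, preserves $K$ and $S$. In the rest of this section and in the proofs, we
therefore assume
\[
0\in X,\qquad M=D=1,\qquad \epsilon=1/K,\qquad \sigma=S/K\ge1.
\]
For $i\in[m]$, let $w_i=\max\{M_i,\sigma_i/\sigma\}$, $g_i=f_i/w_i$, $G_i=F_i/w_i$
and $\pi_i=w_i^p/\|w\|_p^p$. Put $g_0=f_0$ and $G_0=F_0$. The Lipschitz constant of
each $G_i$ has second moment at most $1$, so each $g_i$ is $1$-Lipschitz. For
$i\ge1$, the variance of $G_i$ on $X$ is at most $\sigma^2$. Since $\|w\|_p\le2$,
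\begin{equation}\label{eq:pi}
\|[f(x)]_+\|_p\le2\big(\E_{i\sim\pi}[g_i(x)]_+^p\big)^{1/p}.
\end{equation}

\textbf{Estimators.} Let $\ell\ge1$ be an integer confidence parameter. To
\emph{estimate a mean to accuracy $r$}, given a variance bound $v$, we take the
median of $8\ell+1$ averages of $\lceil4v/r^2\rceil$ fresh samples each. This costs
$\cO(\ell(1+v/r^2))$ queries. By the inequalities of Chebyshev and Hoeffding, the
error exceeds $r$ with probability at most $e^{-\ell}$. For a constraint value we
use $v=\sigma^2$. For a difference $g_i(x)-g_i(x')$, evaluated with a common sample,
we may use any $v\ge\|x-x'\|^2$.

Our gradient estimator is a clipped version of the symmetric two-point estimator.
For $r\in(0,1]$, put $\nu=r/(4\sqrt n)$ and $\tau=9/r$. Draw $u\sim N(0,I_n)$ and set
\[
\psi=\frac{G_i(x+\nu u,\xi_i)-G_i(x-\nu u,\xi_i)}{2\nu},\qquad
Y=\max\{-\tau,\min\{\psi,\tau\}\}\,u.
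\]
Average $b=\lceil216(n+r^{-2})(\ell+2)\rceil$ independent copies of $Y$, and project
the average onto the ball of radius $2$ about the origin. Call the result
$\mathrm{Dir}(i,x,r)$.

\begin{lemma}\label{lem:dir}
Fix $x,z\in X$. With probability at least $1-e^{-\ell}$, the vector
$h=\mathrm{Dir}(i,x,r)$ satisfies $\ip{h}{x-z}\ge g_i(x)-g_i(z)-r$.
\end{lemma}

\begin{definition}
Let $\rho$ be the probability measure on $X$ with density proportional to
$e^{-n\|z\|^2/2}$ with respect to Lebesgue measure on the affine hull of $X$. For a
closed convex set $A\subseteq X$ with $\rho(A)>0$, its centroid is
$\mathrm{cen}(A)=\rho(A)^{-1}\int_Az\,d\rho(z)\in A$.
\end{definition}

\begin{lemma}\label{lem:move}
If $B\subseteq A\subseteq X$ are closed and convex and $\rho(B)>0$, then
\[
\|\mathrm{cen}(A)-\mathrm{cen}(B)\|^2\le\frac2n\log\frac{\rho(A)}{\rho(B)}.
\]
\end{lemma}

\subsection{Algorithmic Methodology}

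The method works at the scales $j=0,\dots,J$, with
\[
J=\lceil\log_2(64K)\rceil,\qquad r_j=2^{j-J},\qquad
d_j=\min\{n,r_j^{-2}\},\qquad q_j=2^{-jp}/J.
\]
Thus $\epsilon/128<r_0\le\epsilon/64$ and $r_J=1$. Scale $j$ keeps an \emph{anchor}
$a_j$ within distance $r_j$ of the current iterate. Its task is to find a violation
of order $r_j$ whenever such violations have $\pi$-mass greater than $q_j$.

A scale $j<J$ is \emph{sampled} if $m>2^{jp}d_j$, and \emph{exhaustive} otherwise.
The procedure $\mathrm{Test}(j)$ computes estimates of constraint values at $a_j$ as
follows.
\begin{itemize}
\item At a sampled scale, draw $\lceil\ell/q_j\rceil$ indices independently from
$\pi$. For each of them, estimate $g_i(a_j)$ to accuracy $r_j$.
\item At an exhaustive scale, for every $i\in[m]$, add up estimates of the terms in
\begin{equation}\label{eq:telescope}
g_i(a_j)=g_i(a_J)+\sum_{k=j}^{J-1}\big(g_i(a_k)-g_i(a_{k+1})\big).
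\end{equation}
The first term is estimated once, to accuracy $r_j/2$. The $k$th difference is
estimated to accuracy $r_j/(2J)$, with variance bound $9r_k^2$. Scale $j$ stores
these estimates. It recomputes a difference only if one of its two anchors has been
reset since the previous computation.
\end{itemize}
If some estimate of a value $g_i(a_j)$ exceeds $7r_j$, the test \emph{reports} one
such index. Otherwise it \emph{passes}.

\begin{algorithm}[t]
\caption{Multiscale zeroth-order cutting-plane method}\label{alg}
\begin{algorithmic}[1]
\State Set $X_1=X$, $t=1$ and $\mathcal C=\emptyset$.
\While{$\rho(X_t)\ge e^{-nJ}$}
\State $x^{(t)}\gets\mathrm{cen}(X_t)$.
\State For $j=0,\dots,J$, \emph{reset} $a_j\gets x^{(t)}$ if $t=1$ or
$\|x^{(t)}-a_j\|>r_j$.
\State Run $\mathrm{Test}(j)$ for each $j<J$ whose anchor has just been reset.
\State If some test reports, let $j$ be the largest reporting scale and $i$ its
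index. Otherwise add $x^{(t)}$ to $\mathcal C$ and let $(i,j)=(0,0)$.
\State $h\gets\mathrm{Dir}(i,x^{(t)},r_j)$,\quad
$X_{t+1}\gets\{z\in X_t:\ip{h}{x^{(t)}-z}\ge3r_j\}$,\quad $t\gets t+1$.
\EndWhile
\State For each $x\in\mathcal C$, estimate $g_0(x)-g_0(x^{(1)})$ to accuracy $r_0$.
\State \textbf{return} a point $\hat x\in\mathcal C$ with the smallest estimate, or
$x^{(1)}$ if $\mathcal C=\emptyset$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the complete method. Its main steps have the following roles.
\begin{itemize}
\item Step 3: A cut past the centroid removes a constant fraction of the mass. By
Lemma~\ref{lem:move}, a long move of the centroid also uses up mass.
\item Steps 4 and 5: A test remains informative until the iterate moves a distance
$r_j$, so it is repeated only then. After Step 4 we have
$\|a_k-a_{k+1}\|\le r_k+r_{k+1}=3r_k$, which justifies the variance bound used in
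\eqref{eq:telescope}. The anchor $a_J=x^{(1)}$ never moves.
\item Steps 6 and 7: Since $\|h\|\le2$, the next iterate is at distance at least
$3r_j/2$ from $x^{(t)}$. Hence the next iteration resets $a_0$ and every anchor
whose test has just reported.
\end{itemize}

\section{Main results}\label{sec:main}

\subsection{Upper Bound}

\begin{definition}\label{def:sol}
A random point $\hat x\in X$ is an $\epsilon$-solution in expectation if
$\E[f_0(\hat x)-f_0(x^*)]\le\epsilon$ and $\E\|[f(\hat x)]_+\|_p\le\epsilon$. Given
$n,m,M,\sigma,D$, let $N_p^*(\epsilon)$ be the smallest query budget with which some
randomized algorithm returns such a point on every instance satisfying
Assumptions~\ref{as:oracle} and~\ref{as:lip} and condition \eqref{eq:class}.
\end{definition}

For $p=2$ this is the criterion of \citet{NB}. The complexity is governed by an
\emph{effective number of constraints},
\begin{equation}\label{eq:mp}
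m_p(K)=\max_{1\le s\le K}\min\big\{ms^{-2},\;ns^{p-2},\;K^2s^{p-4}\big\}\le m.
\end{equation}
To read this formula, consider violations of size $s\epsilon$. They matter when they
affect a fraction $s^{-p}$ of the constraints, and finding one then costs about
$s^{p-2}S^2$ queries. About $\min\{n,K^2/s^2\}$ such searches are needed.
Alternatively, all constraints can be tracked at this accuracy for a total of about
$mS^2/s^2$ queries.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:oracle} and~\ref{as:lip} hold. Let $\delta\in(0,1)$ and
$\ell=\lceil Cp\log(2K/\delta)\rceil$, with $C$ sufficiently large.
Algorithm~\ref{alg} always makes at most
\[
C_p\big(nK^2\ell^2+m_p(K)\,S^2\ell^5\big)
\]
queries. With probability at least $1-\delta$, its output satisfies
$f_0(\hat x)-f_0(x^*)\le\epsilon$ and $\|[f(\hat x)]_+\|_p\le\epsilon$. Consequently,
\[
N_p^*(\epsilon)\le C_p\big(nK^2\log^2(2K)+m_p(K)\,S^2\log^5(2K)\big).
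\]
\end{theorem}

\begin{remark}
For $p\le2$, all three entries in \eqref{eq:mp} are nonincreasing in $s$. Hence
$m_p(K)=\min\{m,n,K^2\}$, which gives \eqref{eq:new}. When $m$ is large, most
constraints are never queried.
\end{remark}

Computing masses and centroids requires no queries, and Theorem~\ref{thm:upper} does
not count this work. For $p\le2$ and small $\epsilon$, the rate
$\widetilde{\cO}(n/\epsilon^2)$ can also be attained in polynomial time.

\begin{proposition}\label{prop:poly}
Let $p\le2$ and $n\le S^2$. The high-probability guarantee of
Theorem~\ref{thm:upper} can be obtained with $\cO(nS^2\log^5(2nK/\delta))$ queries,
using a number of arithmetic operations, Gaussian draws, draws from $\pi$ and
projections onto $X$ that is polynomial in $n$, $S$ and $\log(1/\delta)$.
\end{proposition}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For all $n\ge1$, $m\ge2$ and $S\ge K\ge34$,
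\[
N_p^*(\epsilon)\ge c_p\big(nK^2+m_p(K)\,S^2\big).
\]
This holds already when $X$ is a ball, $f_0\equiv0$, and the constraints are affine
with $M_i=Mm^{-1/p}$ and $\sigma_i=\sigma m^{-1/p}$.
\end{theorem}

These instances are smooth and have the Lagrange multiplier $0$. Thus neither
smoothness nor bounded multipliers can improve the rate.

\begin{remark}
Take $\sigma=MD$, $n\le K^2$ and $m\ge K^{\max\{p,2\}}$. The first entry in
\eqref{eq:mp} is then irrelevant. The maximum is attained at $s=1$, $s=K/\sqrt n$
and $s=K$ in the three cases below. Up to powers of $\log K$,
\[
N_p^*(\epsilon)\asymp
\begin{cases}
nK^2,&1\le p\le2,\\
n^{2-p/2}K^p,&2\le p\le4,\\
K^p,&p\ge4.
\end{cases}
\]
In particular, $p=2$ is the largest exponent for which
$\widetilde{\cO}(n/\epsilon^2)$ queries suffice uniformly in $m$.
\end{remark}

\begin{proposition}\label{prop:log}
For all $n\ge1$, $S\ge K\ge128$ and $m\ge K^2$, we have
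$N_2^*(\epsilon)\ge cS^2\log K$.
\end{proposition}

\subsection{Detailed Comparison to \citet{NB} and \citet{AGD}}
\begin{itemize}
\item \textbf{Dependence on $m$:} The gain does not come from a choice of units. Let
$p=2$ and $M_i=\sigma_i=D=1$, so that $M$ and $\sigma$ are of order $\sqrt m$. Then
\eqref{eq:old} is of order $m^2n/\epsilon^2$. The bound of \citet{AGD}, applied with
maximum violation $\epsilon/\sqrt m$, gives the same order of scalar evaluations up
to logarithms. Even an additive bound $(n+m)/\epsilon^2$ for the maximum violation,
the best that their lower bounds allow, would give only $m(n+m)/\epsilon^2$ in this
way. Our theorems show that the answer is $mn/\epsilon^2$, up to logarithms.
\item \textbf{Assumptions:} We require neither the smoothness and saddle point of the
first work nor the Slater condition of the second. Our guarantee holds with high
probability under second-moment assumptions alone.
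\item \textbf{Limitations:} If $m$ is at most polylogarithmic in $K$, then
\eqref{eq:old}, where it applies, can be smaller than our bound by logarithmic
factors. Both earlier methods have cheaper iterations. We work only in Euclidean
geometry on $X$, and we do not optimize the number of sequential rounds.
\end{itemize}

\section{Conclusion}
We determined, up to logarithms, the oracle complexity of convex zeroth-order
optimization with noisy constraints under every finite $\ell_p$ measure of
violation. For the Euclidean measure and fixed aggregate constants, it is bounded
independently of the number of constraints. The exact logarithmic factors remain
open. So does the complexity when the noise level is much smaller than $MD$, where
our upper bound applies but our lower bounds do not.

\begin{thebibliography}{99}\small
\bibitem[Abronin et~al.(2026)]{AGD} V.~Abronin, A.~Gasnikov and D.~Dvinskikh.
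Gradient-free methods for stochastic convex optimization with stochastic functional
constraints. arXiv:2609.35946, 2026.
\bibitem[Berman et~al.(2014)]{BRY} P.~Berman, S.~Raskhodnikova and G.~Yaroslavtsev.
$L_p$-testing. \emph{STOC}, 2014.
\bibitem[Boob et~al.(2023)]{BDL} D.~Boob, Q.~Deng and G.~Lan. Stochastic first-order
methods for convex and nonconvex functional constrained optimization.
\emph{Math. Program.}, 2023.
\bibitem[Brascamp and Lieb(1976)]{BL} H.~Brascamp and E.~Lieb. On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem[Bubeck et~al.(2020)]{BKLLS} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li and
M.~Sellke. Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.
\bibitem[Calafiore and Dabbene(2007)]{CD} G.~Calafiore and F.~Dabbene. A probabilistic
analytic center cutting plane method for feasibility of uncertain LMIs.
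\emph{Automatica}, 2007.
\bibitem[Carmon et~al.(2023)]{CJJS} Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford.
A whole new ball game: A primal accelerated method for matrix games and minimizing
the maximum of smooth functions. arXiv:2311.10886, 2023.
\bibitem[Duchi et~al.(2015)]{DJWW} J.~Duchi, M.~Jordan, M.~Wainwright and A.~Wibisono.
Optimal rates for zero-order convex optimization: The power of two function
evaluations. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem[Fercoq et~al.(2019)]{Fercoq} O.~Fercoq, A.~Alacaoglu, I.~Necoara and
V.~Cevher. Almost surely constrained convex optimization. arXiv:1902.00126, 2019.
\bibitem[Levin(1985)]{Levin} L.~Levin. One-way functions and pseudorandom generators.
\emph{STOC}, 1985.
\bibitem[Loginov et~al.(2026)]{Loginov} T.~Loginov, D.~Dvinskikh, N.~Tupitsa,
O.~Osmanov, Y.~Dorn and A.~Gasnikov. Minimax oracle call complexity, rounds and
admissible noise in zeroth-order optimization of highly smooth functions.
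arXiv:2610.05517, 2026.
\bibitem[Lov\'asz and Vempala(2007)]{LV} L.~Lov\'asz and S.~Vempala. The geometry of
logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms}, 2007.
\bibitem[Marsden et~al.(2025)]{MOSZ} A.~Marsden, L.~O'Carroll, A.~Sidford and C.~Zhang.
Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
\bibitem[Nesterov and Spokoiny(2017)]{NS} Y.~Nesterov and V.~Spokoiny. Random
gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 2017.
\bibitem[Nguyen and Balasubramanian(2022)]{NB} A.~Nguyen and K.~Balasubramanian.
Stochastic zeroth-order functional constrained optimization: Oracle complexity and
applications. arXiv:2210.04273, 2022.
\bibitem[Pinelis and Sakhanenko(1986)]{PS} I.~Pinelis and A.~Sakhanenko. Remarks on
inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 1986.
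\bibitem[Polyak(1967)]{Polyak} B.~Polyak. A general method of solving extremum
problems. \emph{Soviet Math. Dokl.}, 1967.
\bibitem[Shamir(2017)]{Shamir} O.~Shamir. An optimal algorithm for bandit and
zero-order convex optimization with two-point feedback. \emph{JMLR}, 2017.
\bibitem[Soma et~al.(2022)]{Soma} T.~Soma, K.~Gatmiry, S.~Gupta and S.~Jegelka.
Near-optimal algorithms for group distributionally robust optimization and beyond.
arXiv:2212.13669, 2022.
\bibitem[Vaidya(1996)]{Vaidya} P.~Vaidya. A new algorithm for minimizing convex
functions over convex sets. \emph{Math. Program.}, 1996.
\bibitem[Zhang et~al.(2023)]{Zhang} L.~Zhang, H.~Bai, P.~Zhao, T.~Yang and Z.-H. Zhou.
Stochastic approximation approaches to group distributionally robust optimization
and beyond. arXiv:2302.09267, 2023.
\end{thebibliography}

\clearpage
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

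\section{Proofs for Section~\ref{sec:prelim}}

The published results used below are stated in Section~\ref{sec:aux}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dir}}]
We drop the index $i$. Given $\xi$, the function $u\mapsto\psi$ is odd and
$\Lambda$-Lipschitz, where $\E\Lambda^2\le1$. The Gaussian Poincar\'e inequality
gives $\E_u\psi^2\le\Lambda^2$ and
$\mathrm{Var}_u(\psi^2)\le4\Lambda^2\E_u\psi^2$. Hence $\E_u\psi^4\le5\Lambda^4$.
Applying Cauchy--Schwarz in $u$ and then averaging over $\xi$, we get
\begin{equation}\label{eq:cs}
\E[\psi^2\varphi(u)]\le\sqrt5\,(\E\varphi(u)^2)^{1/2}
\qquad\text{for every measurable }\varphi\ge0.
\end{equation}

Let $g_\nu(x)=\E g(x+\nu u)$. This function is convex and $1$-Lipschitz, and
$g\le g_\nu\le g+r/4$. Gaussian integration by parts gives
$\E[\psi u]=\nabla g_\nu(x)$. Clipping changes $\psi$ by at most $\psi^2/\tau$. Thus
\eqref{eq:cs}, with $\varphi(u)=|\ip{u}{v}|$ for unit vectors $v$, yields
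$\|\E Y-\nabla g_\nu(x)\|\le\sqrt5/\tau\le r/4$. Since $\|x-z\|\le1$, convexity gives
\begin{equation}\label{eq:mean}
\|\E Y\|\le5/4,\qquad \ip{\E Y}{x-z}\ge g(x)-g(z)-r/2.
\end{equation}

Let $P$ be an orthogonal projection of rank $d\ge1$. Then
$\E\|Pu\|^{2k}=\prod_{l=0}^{k-1}(d+2l)\le d^k(k!)^2$. By \eqref{eq:cs}, for $k\ge2$,
\[
\E\|P(Y-\E Y)\|^k\le2^k\tau^{k-2}\sqrt5\,d^{k/2}k!
\le\frac{k!}{2}\,(18d)\,\big(18\sqrt d/r\big)^{k-2}.
\]
For the average $\bar Y$ of $b$ copies, Lemma~\ref{lem:bern} now gives
\[
\Pr\big(\|P(\bar Y-\E Y)\|\ge t\big)\le
2\exp\Big(-\frac{bt^2}{36d+36t\sqrt d/r}\Big).
\]
The case $x=z$ is trivial, so assume $x\ne z$. Apply the bound with $P=I_n$ and
$t=1/2$, and then with the projection onto the span of $x-z$ and $t=r/2$. Each
failure probability is at most $2e^{-\ell-2}$, so their sum is at most $e^{-\ell}$.
Outside these events, $\|\bar Y\|<2$, so $h=\bar Y$. The claim then follows from
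\eqref{eq:mean}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:move}}]
Let $Z$ have the law $\rho$ conditioned on $A$, and put
$v=\mathrm{cen}(B)-\mathrm{cen}(A)$. The function
$\lambda\mapsto\log\E e^{\lambda\ip{v}{Z-\E Z}}$ and its derivative vanish at $0$.
Its second derivative is the variance of $\ip{v}{Z}$ under an exponential tilt,
which is at most $\|v\|^2/n$ by Lemma~\ref{lem:geom}(b). Taking $\lambda=n$ and
applying Jensen's inequality on $B$, we obtain
\[
e^{n\|v\|^2/2}\ge\E\big[e^{n\ip{v}{Z-\E Z}}\mathbf 1\{Z\in B\}\big]
\ge\frac{\rho(B)}{\rho(A)}\,e^{n\|v\|^2}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

We will use the scaling inequality
\begin{equation}\label{eq:scale}
m_p(\lambda K)\le\lambda^{p+2}m_p(K)\qquad(\lambda,K\ge1).
\end{equation}
To see it, take $s\in[1,\lambda K]$ and put $s'=\max\{1,s/\lambda\}\in[1,K]$. Since
$1\le s/s'\le\lambda$, each entry of \eqref{eq:mp} at $(s,\lambda K)$ is at most
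$\lambda^{p+2}$ times the same entry at $(s',K)$.

The first lemma holds on every run, whether or not the estimates are accurate.

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg} terminates. The number $R_j$ of resets of $a_j$ is at most
$4Jd_j$, and the number of iterations is $R_0$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:count}}]
The cut in Step 7 removes the halfspace $\{z:\ip{h}{x^{(t)}-z}\le0\}$. By
Lemma~\ref{lem:geom}(a),
\[
\rho(X_{t+1})\le(1-1/e)\rho(X_t)\le e^{-1/3}\rho(X_t).
\]
Hence there are at most $1+3nJ\le4nJ$ iterations.

Let $1=t_1<\dots<t_{R_j}$ be the times at which $a_j$ is reset. Consecutive anchors
are more than $r_j$ apart. Summing Lemma~\ref{lem:move} over consecutive reset times
gives
\[
(R_j-1)r_j^2\le\frac2n\log\frac{\rho(X_1)}{\rho(X_{t_{R_j}})}\le2J.
\]
Thus $R_j\le\min\{4nJ,3Jr_j^{-2}\}\le4Jd_j$. Finally, consecutive iterates are at
least $3r_0/2$ apart, so $a_0$ is reset in every iteration.
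\end{proof}

Call a run \emph{good} if the following three conditions hold.
\begin{enumerate}
\item[(i)] Every median-of-means estimate has its prescribed accuracy.
\item[(ii)] Every call of $\mathrm{Dir}$ satisfies the inequality of
Lemma~\ref{lem:dir} with $z=x^*$.
\item[(iii)] In every sampled test with $\pi\{i:g_i(a_j)>8r_j\}>q_j$, some drawn
index belongs to this set.
\end{enumerate}

\begin{lemma}\label{lem:correct}
On a good run, $f_0(\hat x)-f_0(x^*)\le\epsilon$ and
$\|[f(\hat x)]_+\|_p\le\epsilon$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:correct}}]
In both kinds of test, the estimates of $g_i(a_j)$ have error at most $r_j$. Hence a
reported index satisfies $g_i(a_j)>6r_j$. If the test passes, then
$\pi\{i:g_i(a_j)>8r_j\}\le q_j$. At a sampled scale this uses (iii), and at an
exhaustive scale the set is empty.

\emph{Feasibility.} Let $x=x^{(t)}\in\mathcal C$ and $j<J$. Let $t'\le t$ be the
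latest time at which $a_j$ was reset. We claim that the test at time $t'$ passed. If
$t'=t$, this is the condition for entering $\mathcal C$. If $t'<t$, a report would
have caused a cut at a scale at least $j$, and hence another reset of $a_j$ at time
$t'+1\le t$. This proves the claim. Since $\|x-a_j\|\le r_j$ at time $t$, we obtain
\begin{equation}\label{eq:tails}
\pi\{i:g_i(x)>9r_j\}\le q_j\qquad(0\le j<J).
\end{equation}
Also $g_i(x)\le g_i(x^*)+1\le r_J$ for $i\in[m]$. Splitting the values into the
ranges $(9r_j,18r_j]$ gives
\[
\E_{i\sim\pi}[g_i(x)]_+^p\le(9r_0)^p+\sum_{j<J}(18r_j)^pq_j
=(9r_0)^p+(18r_0)^p\le(27r_0)^p.
\]
By \eqref{eq:pi}, $\|[f(x)]_+\|_p\le54r_0\le\epsilon$ for every $x\in\mathcal C$.

\emph{Optimality.} Suppose that no $x\in\mathcal C$ has $g_0(x)-g_0(x^*)<6r_0$. Then
every pair $(i,j)$ chosen in Step 6 satisfies $g_i(x^{(t)})-g_i(x^*)\ge6r_j$. By (ii)
and $\|h\|\le2$,
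\begin{equation}\label{eq:keep}
\ip{h}{x^{(t)}-z}\ge5r_j-2r_0\ge3r_j\qquad\text{whenever }\|z-x^*\|\le r_0.
\end{equation}
So no cut removes any point of $X^*=x^*+r_0(X-x^*)\subseteq X$. The weight
$e^{-n\|z\|^2/2}$ lies in $[e^{-n/2},1]$ on $X$, and $J\ge6$. Therefore
$\rho(X^*)\ge r_0^ne^{-n/2}\ge e^{-nJ}$. The loop would never stop, contrary to
Lemma~\ref{lem:count}.

Thus $\mathcal C$ contains a point with gap less than $6r_0$. By (i), the selected
point has gap at most $8r_0\le\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
\emph{Probability of a good run.} Conditionally on the past, each individual
requirement in (i)--(iii) fails with probability at most $e^{-\ell}$. For (iii), this
follows from $(1-q_j)^{\ell/q_j}\le e^{-\ell}$. There are at most $4J4^J$
iterations, each with at most $J$ tests. A sampled test involves
$\cO(\ell J2^{Jp})$ requirements. An exhaustive test involves at most
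$(J+1)m\le(J+1)2^{J(p+2)}$. Including directions and final estimates, there are
always at most $C\ell J^32^{J(p+4)}$ requirements. Our choice of $\ell$ ensures that
$\ell\ge J$ and that the union bound is at most $\delta$. Lemma~\ref{lem:correct}
gives the accuracy claim.

\emph{Cost of cuts and selection.} At most $R_j$ cuts are made at scale $j$. Since
$d_j(n+r_j^{-2})\le2nr_j^{-2}$, all calls of $\mathrm{Dir}$ together cost at most
\[
C\sum_{j<J}Jd_j(n+r_j^{-2})\ell\le CJ\ell nK^2.
\]
Step 8 costs $\cO(R_0\ell r_0^{-2})=\cO(J\ell nK^2)$.

\emph{Cost of tests.} With $s=2^j$, the definition \eqref{eq:mp} and the inequality
\eqref{eq:scale} give
\begin{equation}\label{eq:level}
\frac{\sigma^2}{r_j^2}\min\{m,2^{jp}d_j\}
=\frac{\sigma^2}{r_0^2}\min\{ms^{-2},ns^{p-2},r_0^{-2}s^{p-4}\}
\le C_p\,m_p(K)S^2.
\end{equation}
Over the whole run, a sampled scale costs at most
\[
CR_j\,\frac{\ell}{q_j}\,\frac{\ell\sigma^2}{r_j^2}
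\le CJ^2\ell^2\,\frac{\sigma^22^{jp}d_j}{r_j^2}.
\]
By \eqref{eq:level}, the sampled scales together cost at most
$C_pJ^3\ell^2m_p(K)S^2$.

Now fix an exhaustive scale $j$ and a constraint $i$. The first term of
\eqref{eq:telescope} costs $\cO(\ell\sigma^2/r_j^2)$. The $k$th difference is
estimated at most $R_k+R_{k+1}\le8J/r_k^2$ times. Each time costs
$\cO(\ell J^2r_k^2/r_j^2)$, because $k\ge j$. Summing over $k$ and $i$ and using
$\sigma\ge1$, scale $j$ costs $\cO(J^4\ell\,m\sigma^2/r_j^2)$. These costs decrease
geometrically in $j$. Applying \eqref{eq:level} at the smallest exhaustive scale
bounds their sum by $C_pJ^4\ell\,m_p(K)S^2$. Since $J\le\ell$, the query bound
follows.

\emph{Expectation.} At every point of $X$, the gap and the violation are at most
$MD$. Running the algorithm with accuracy $\epsilon/2$ and $\delta=1/(2K)$ therefore
gives an $\epsilon$-solution in expectation. The bound on $N_p^*$ follows from
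\eqref{eq:scale}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:poly}}]
Take $\ell=\lceil C\log(2nK/\delta)\rceil$, and run the method of
Lemma~\ref{lem:vaidya} with $R=2$ and $r=r_0$. When it proposes $y$, let $x$ be the
projection of $y$ onto $X$.

If $\|y-x\|>r_0$, supply the halfspace $\{z:\ip{y-x}{z-y}\le0\}$. It contains the
ball $B$ of radius $r_0$ about $x^*$, because $\ip{y-x}{x^*-x}\le0$. Otherwise, run
the sampled test at $x$ for every $j<J$. Choose $(i,j)$ and update $\mathcal C$ as in
Step 6, and compute $h=\mathrm{Dir}(i,x,r_j)$. Supply the halfspace
$\{z:\ip{h}{y-z}\ge0\}$, or leave the loop if $h=0$. Finish with Steps 8 and 9.

There are $\cO(n\ell)$ iterations, so the same union bound shows that the run is
good with probability at least $1-\delta$. On a good run, every point of
$\mathcal C$ satisfies \eqref{eq:tails}. Suppose none has gap less than $6r_0$. Then
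\eqref{eq:keep} gives $\ip{h}{y-z}\ge3r_j-2r_0>0$ for all $z\in B$. Hence $h\neq0$
and all supplied halfspaces contain $B$, which contradicts Lemma~\ref{lem:vaidya}.
Accuracy now follows as in Lemma~\ref{lem:correct}.

Since $p\le2$, we have $2^{jp}r_j^{-2}\le r_0^{-2}$. One iteration therefore costs
$\cO(J^2\ell^2S^2+(n+K^2)\ell)=\cO(\ell^4S^2)$ queries. It also uses one projection
onto $X$ and polynomially many other operations.
\end{proof}

In the lower bounds, $X$ is the ball of radius $1/2$ about the origin. We specify
$g_i$ and $G_i$, and set $f_i=m^{-1/p}g_i$ and $F_i=m^{-1/p}G_i$. The violation is
then $(m^{-1}\sum_i[g_i]_+^p)^{1/p}$. We fix an algorithm that makes at most $N$
queries and returns an $\epsilon$-solution $\hat x$ in expectation. Subscripts on
$x$ denote coordinates.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $f_0\equiv0$. Let $\hat v_a\in\{\pm1\}$ be the sign of $\hat x_a$, with the value
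$+1$ at zero. Both constructions below hide a sign vector $v$, and $W$ denotes the
number of its coordinates with $\hat v_a\ne v_a$.

\emph{Step 1: the term $nK^2$.} This step adapts the argument of \citet{DJWW}. Put
$\alpha=17\epsilon\le1/2$ and draw $v$ uniformly from $\{\pm1\}^n$. For all
$i\in[m]$, let
\[
g_i(x)=\alpha\Big(\frac12-\frac{\ip{v}{x}}{\sqrt n}\Big),\qquad
G_i(x,\zeta)=g_i(x)+\ip{\zeta}{x},\qquad \zeta\sim N\big(0,I_n/(2n)\big).
\]
The Lipschitz constant has second moment $\alpha^2+1/2\le1$. The variance on $X$ is
at most $1\le\sigma^2$, and $v/(2\sqrt n)$ is feasible. By Cauchy--Schwarz,
$\ip{v}{\hat x}\le\frac12\sqrt{n-W}$. Hence the violation is at least
$\alpha W/(4n)$.

The answer to a constraint query is a function of $P(\zeta-\alpha v/\sqrt n)$, where
$P$ projects onto the span of the two query points. Flipping $v_a$ changes the law of
this vector by Kullback--Leibler divergence $4\alpha^2\|Pe_a\|^2$. Moreover,
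$\sum_a\|Pe_a\|^2\le2$. By the chain rule, the divergence between the transcripts for
$v$ and for its $a$th flip, averaged over $a$, is at most $8\alpha^2N/n$.

Suppose $N\le n/(16\alpha^2)$. Pinsker's inequality bounds the average total
variation distance by $1/2$, so $\E W\ge n/4$. The expected violation is then at
least $\alpha/16>\epsilon$, a contradiction. Thus $N\ge cnK^2$.

\emph{Step 2: hidden constraints.} Let $d,k\ge1$ be integers such that
\begin{equation}\label{eq:dk}
d\le n,\qquad 2dk\le m,\qquad dk^{2/p}\le(K/34)^2.
\end{equation}
We show that $N\ge c\,dk^{1-2/p}S^2$. Put $\mu=17\epsilon k^{1/p}$. For each block
$a\in[d]$, draw $\theta_a=(v_a,l_a)$ independently and uniformly from
$\{\pm1\}\times[k]$. Define
\[
g_{a,b,l}(x)=-bx_a-\mu+2\mu\,\mathbf 1\{(b,l)=\theta_a\},\qquad
(b,l)\in\{\pm1\}\times[k].
\]
Use $\lfloor m/(2dk)\rfloor\ge m/(4dk)$ copies of each function, and let the
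remaining constraints be zero. In each query, the oracle adds the same
$N(0,\sigma^2)$ variable to both values.

The point $\mu(v_1,\dots,v_d,0,\dots,0)$ lies in $X$ by \eqref{eq:dk}, and it is
feasible. If $\hat v_a\ne v_a$, then $g_{a,v_a,l_a}(\hat x)\ge\mu$. The violation is
therefore at least
\begin{equation}\label{eq:viol}
\mu\Big(\frac{W}{4dk}\Big)^{1/p}\ge\frac{17\epsilon W}{4d}.
\end{equation}

Suppose $N\le dk\sigma^2/(256\mu^2)$, and let $t=\lfloor8N/d\rfloor$. Fix a block $a$
and condition on the parameters of the other blocks. Stop the algorithm just before
its $(t+1)$st query to block $a$, if there is one. Let $\mathbb P_\theta$ be the law
of the stopped run when $\theta_a=\theta$. Let $\mathbb P_0$ be its law when the
indicator term is omitted in block $a$.

A query to a copy of the constraint $\theta$ in this block contributes
$2\mu^2/\sigma^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$. Other queries
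contribute nothing. Hence
\[
\frac1{2k}\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)
\le\frac{t\mu^2}{k\sigma^2}\le\frac1{32},
\]
and the average total variation distance is at most $1/8$.

For $b=\pm1$, let $A_b$ be the event that the algorithm finishes without being
stopped and outputs $\hat v_a=b$. These two events are disjoint. Comparing with
$\mathbb P_0$ gives $\Pr(A_{v_a})\le1/2+1/8$. In any run, at most $d/8$ blocks receive
more than $t$ queries. The expected number of correct signs is thus at most $3d/4$,
so $\E W\ge d/4$. By \eqref{eq:viol}, the expected violation exceeds $\epsilon$, a
contradiction. Therefore $N>dk\sigma^2/(256\mu^2)=c\,dk^{1-2/p}S^2$.

\emph{Step 3: choice of $d$ and $k$.} Let $K'=K/34\ge1$, and let $s$ attain the
maximum defining $m_p(K')$. Then $s^p\le m$. Otherwise $s_1=m^{1/p}$ would lie in
$[1,s)$, and the minimum in \eqref{eq:mp} at $s_1$ would equal
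$ms_1^{-2}>ms^{-2}$. Consequently,
\[
\Delta:=\min\{ms^{-p},\,n,\,(K'/s)^2\}\ge1,\qquad m_p(K')=\Delta s^{p-2}.
\]
Take $d=\max\{1,\lfloor\Delta/2\rfloor\}$ and $k=\max\{1,\lfloor s^p/2\rfloor\}$. Then
$\Delta/4\le d\le\Delta$ and $s^p/4\le k\le s^p$, which gives the first and third
conditions in \eqref{eq:dk}. If $d=k=1$, the second holds because $m\ge2$. Otherwise
$2dk\le\Delta s^p\le m$. Finally, by \eqref{eq:scale},
\[
dk^{1-2/p}\ge dk/s^2\ge m_p(K')/16\ge c_p\,m_p(K).
\]
Combining Steps 1 and 2 proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:log}}]
Let $f_0(x)=x_1$, observed without noise. Let $g_i(x)=\theta_i-x_1$, where
$\theta_i\in[0,1/2]$. The oracle uses $G_i(x,\zeta)=\sigma\zeta-x_1$, where
$\zeta\in\{\pm1\}$ has mean $\theta_i/\sigma$. All these instances are feasible and
satisfy our assumptions. Put $L=\lfloor\frac12\log_2(K/32)\rfloor\ge1$. For
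$L<j\le2L$, set
\[
\beta_j=4^{-j}\le\tfrac1{16},\qquad \mu_j=16\cdot2^j\epsilon\le\tfrac12,\qquad
\lambda_j=\mu_j/\sigma,\qquad\text{so that }\beta_j\lambda_j^2=256/S^2.
\]
Let $\mathbb P_0$ be the law of the run when $\theta=0$. Let $\mathbb P_j$ be its law
when, independently over $i$, $\theta_i=\mu_j$ with probability $\beta_j$ and
$\theta_i=0$ otherwise.

\emph{The algorithm must distinguish $\mathbb P_0$ from every $\mathbb P_j$.} Under
$\mathbb P_0$, we have $\E\hat x_1\le\epsilon$ and $\E[-\hat x_1]_+\le\epsilon$. Thus
$\E[\hat x_1]_+\le2\epsilon$, and $\mathbb P_0(\hat x_1\le\mu_j/2)\ge7/8$.

Next, $m\beta_j\ge1024$. By Chebyshev's inequality, under the $j$th alternative at
least $m\beta_j/4$ constraints are shifted, except with probability at most $1/8$. In
that case, $\hat x_1\le\mu_j/2$ forces a violation of at least
$\mu_j\sqrt{\beta_j}/4=4\epsilon$. Markov's inequality gives
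$\mathbb P_j(\hat x_1\le\mu_j/2)\le3/8$. Hence
$\mathrm{TV}(\mathbb P_0,\mathbb P_j)\ge1/2$.

\emph{It cannot do so at all scales with a small budget.} Fix $j$ and write
$\beta=\beta_j$ and $\lambda=\lambda_j$. The likelihood ratio of $\mathbb P_j$ to
$\mathbb P_0$ is
\[
Q=\prod_i(1-\beta+\beta U_i),
\]
where $U_i$ is the product of $1+\lambda\zeta$ over the signs observed from
constraint $i$. Let $Z_i$ be the running sum of these signs. Define $U_i'$ in the
same way as $U_i$, but freeze it as soon as $Z_i\ge1/\lambda$. Let $Q'$ be the
corresponding product, and let $H_j$ be the number of frozen constraints.

At all times $U_i'\le e^{1+\lambda}\le e^{3/2}$. Therefore
\[
\omega_i:=\frac{\beta U_i'}{1-\beta+\beta U_i'}\le5\beta.
\]
A query to an unfrozen constraint $i$ multiplies $Q'$ by $1+\omega_i\lambda\zeta$,
and other queries leave $Q'$ unchanged. It follows that
\[
\E_0Q'=1,\qquad
\E_0(Q')^2\le(1+25\beta^2\lambda^2)^N\le e^{6400\beta N/S^2}.
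\]
For a frozen constraint, its factor in $Q$ is at least $1-\beta$, which equals
$1-\omega_i$ times its factor in $Q'$. Thus $Q\ge Q'(1-5\beta)^{H_j}$, and so
$[1-Q]_+\le|1-Q'|+5\beta H_j$. This gives
\begin{equation}\label{eq:tv}
\tfrac12\le\mathrm{TV}(\mathbb P_0,\mathbb P_j)=\E_0[1-Q]_+
\le\big(e^{6400\beta_jN/S^2}-1\big)^{1/2}+5\beta_j\E_0H_j.
\end{equation}

Let $Z_i^*\ge0$ be the maximum of $Z_i$ over the run. Under $\mathbb P_0$, the process
$Z_i$ is a martingale. Its final second moment is the expected number of queries to
constraint $i$. Doob's inequality gives $\sum_i\E_0(Z_i^*)^2\le4N$. Since the numbers
$\lambda_j^{-2}$ form a geometric sequence,
\[
\sum_j\beta_j\E_0H_j
=\frac{256}{S^2}\sum_i\E_0\sum_j\lambda_j^{-2}\mathbf 1\{Z_i^*\ge1/\lambda_j\}
\le\frac{256}{S^2}\cdot\frac43\cdot4N.
\]
Averaging \eqref{eq:tv} over the $L$ scales yields
\[
\tfrac12\le\big(e^{6400\cdot4^{-L}N/S^2}-1\big)^{1/2}+\frac{CN}{LS^2}.
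\]
Because $L4^{-L}\le1$, this is false when $N\le cLS^2$ and $c$ is small enough.
Finally, $L\ge c\log K$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

\begin{lemma}[\citealp{PS}]\label{lem:bern}
Let $Z_1,\dots,Z_b$ be independent mean-zero random vectors in a Euclidean space.
Suppose $\E\|Z_l\|^k\le\frac{k!}{2}v\kappa^{k-2}$ for all $l$ and all integers
$k\ge2$. Then, for $t>0$,
\[
\Pr\Big(\Big\|\frac1b\sum_lZ_l\Big\|\ge t\Big)
\le2\exp\Big(-\frac{bt^2}{2v+2\kappa t}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:geom}
Let $Z$ have a log-concave density on an affine subspace of $\R^n$, and let
$v\in\R^n$.
\begin{enumerate}
\item[(a)] \citep[Lemma 5.12]{LV} We have $\Pr(\ip{v}{Z-\E Z}\ge0)\ge1/e$.
\item[(b)] \citep{BL} If the density is $e^{-n\|z\|^2/2}$ times a log-concave
function, then $\mathrm{Var}\ip{v}{Z}\le\|v\|^2/n$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{Vaidya}]\label{lem:vaidya}
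For $R\ge r>0$, there is a method that proposes $\cO(n\log(2nR/r))$ points of $\R^n$
and receives, for each, a closed halfspace with that point on its boundary. At
termination, the intersection of these halfspaces with the ball of radius $R$ about
the origin contains no ball of radius $r$. The number of arithmetic operations is
polynomial in $n$ and $\log(2R/r)$.
\end{lemma}

\end{document}
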